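Claude

*Autonomous unpublished manuscript*

UDC 519.8

MATHEMATICS

# A SHORT CONVERGENCE PROOF FOR DEM'YANOV'S MINIMAX METHOD

**Abstract.** We give a short, self-contained proof that Dem'yanov's method for minimizing a maximum of continuously differentiable functions has stationary limit points. Without constraints, the result concerns limit points interior to a region on which the nearly maximizing sets are uniformly bounded; an example shows that interiority is needed. For minimization on a convex compact set, with a compact index set, it concerns all limit points. We also show that the second-derivative formula in the same note fails for a disc, and prove it for locally conical index sets under its original smoothness and definiteness hypotheses.

**§ 1.** Let $\Omega\subset E_m$ be nonempty and closed, and let $f(X,Y)$ and $f'=\partial f/\partial X$ be continuous on $E_n\times\Omega$. Write

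$$\varphi(X)=\sup_{Y\in\Omega}f(X,Y),\qquad R_\varepsilon(X)=\{Y\in\Omega\mid f(X,Y)\ge\varphi(X)-\varepsilon\},\qquad R=R_0 .$$

As in Dem'yanov's note $^{(1)}$, we assume that $\varphi$ is finite on a set $\Omega_1\subset E_n$ and that, for some $\bar\varepsilon>0$, the sets $R_{\bar\varepsilon}(X)$, $X\in\Omega_1$, lie in one compact set $K\subset\Omega$. Thus $R_\varepsilon(X)$ is nonempty and compact for $X\in\Omega_1$ and $0\le\varepsilon\le\bar\varepsilon$. Our subject is the main result of $^{(1)}$, the convergence theorem, stated there as Theorem 3 and, with constraints, as Theorem 6.

We call an interior point $X$ of $\Omega_1$ **stationary** if

$$\max_{Y\in R(X)}(f'(X,Y),u)\ge0\qquad\text{for all }\|u\|\le1. \tag{1}$$

For $Y\in R(X)$ we have $\varphi(X+\alpha u)-\varphi(X)\ge f(X+\alpha u,Y)-f(X,Y)$. Hence (1) implies that no directional derivative of $\varphi$ at $X$ is negative, which is the definition used in $^{(1)}$.

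Fix a continuous strictly increasing function $h$ on $[0,\bar\varepsilon]$ with $h(0)=0$, a compact neighbourhood $G$ of the origin, and constants $s_1,s_2,s_3>1$. Set

$$\Psi_\varepsilon(X)=\min_{\|u\|\le1}\ \max_{Y\in R_\varepsilon(X)}(f'(X,Y),u),\qquad D(X)=\inf_{0\le\varepsilon\le\bar\varepsilon}h(\varepsilon)\Psi_\varepsilon(X)\le0 .$$

The method starts from a point $X_1$ whose level set $\{\varphi\le\varphi(X_1)\}$ is a bounded subset of $\Omega_1$. As long as $D(X_k)<0$, it selects $\varepsilon_k\in[0,\bar\varepsilon]$ and $g_k\in G$ with

$$h(\varepsilon_k)\Psi_{\varepsilon_k}(X_k)\le\frac{D(X_k)}{s_1},\qquad F_k:=\max_{Y\in R_{\varepsilon_k}(X_k)}(f'(X_k,Y),g_k)\le\frac{\Psi_{\varepsilon_k}(X_k)}{s_2}.$$

It then takes $X_{k+1}$ on the ray $X_k+\alpha g_k$, $\alpha\ge0$, so that $\Delta_k=\varphi(X_k)-\varphi(X_{k+1})$ is at least $1/s_3$ of the greatest decrease on that ray. (The translation of $^{(1)}$ misprints the sign of $\alpha g_k$.) Consequently

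$$h(\varepsilon_k)F_k\le \frac{D(X_k)}{s_1s_2}<0, \tag{2}$$

$$\varphi(X_k)\le\varphi(X_k+\alpha g_k)+s_3\Delta_k\qquad(0\le\alpha\le1). \tag{3}$$

**Theorem 1.** *Under the above assumptions on $f$ and $h$, let points $X_k\in\Omega_1$, numbers $\varepsilon_k\in[0,\bar\varepsilon]$ and a bounded sequence $g_k$ satisfy (2) and (3) for all $k$. If a limit point $X^*$ of $\{X_k\}$ is interior to $\Omega_1$, then it is stationary.*

**Proof.** Let $k$ run through a subsequence with $X_k\to X^*$. By (3) with $\alpha=0$, the full sequence $\varphi(X_k)$ is nonincreasing. It is bounded below along the subsequence, since $\varphi\ge f(\cdot,Y)$ for any fixed $Y$. Hence $t_k=\sqrt{\Delta_k}+1/k\to0$.

For large $k$ the trial point $X_k+t_kg_k$ lies in $\Omega_1$. Take a maximizer $Y_k\in R(X_k+t_kg_k)\subset K$ there, and consider its gap and its slope at $X_k$:

$$e_k=\varphi(X_k)-f(X_k,Y_k),\qquad p_k=(f'(X_k,Y_k),g_k).$$

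By (3) with $\alpha=t_k$, the mean value theorem, and the uniform continuity of $f'$ on compact sets,

$$0\le e_k\le f(X_k+t_kg_k,Y_k)-f(X_k,Y_k)+s_3t_k^2=t_k\,\bigl(p_k+o(1)\bigr). \tag{4}$$

Since $p_k$ is bounded, (4) gives both $e_k\to0$ and $\liminf p_k\ge0$. Either $\varepsilon_k<e_k$, or $Y_k\in R_{\varepsilon_k}(X_k)$ and so $p_k\le F_k<0$. Therefore $\min\{\varepsilon_k,|F_k|\}\to0$. Both factors of $h(\varepsilon_k)F_k$ are bounded and $h(0+)=0$, so (2) yields $D(X_k)\to0$.

For large $k$ define $\delta_k\to0$ by $h(\delta_k)=\sqrt{|D(X_k)|}$, and let $\|u\|\le1$. By the definition of $D$, some $\tilde Y_k\in R_{\delta_k}(X_k)\subset K$ satisfies

$$(f'(X_k,\tilde Y_k),u)\ge D(X_k)/h(\delta_k)=-\sqrt{|D(X_k)|}. \tag{5}$$

Let $Y^*$ be a limit point of $\{\tilde Y_k\}$. Since $f(X_k,\tilde Y_k)\ge f(X_k,Y)-\delta_k$ for every $Y\in\Omega$, we have $Y^*\in R(X^*)$. By (5), $(f'(X^*,Y^*),u)\ge0$. This is (1). ∎

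If the method stops at an interior point $X$, then $D(X)=0$. The last paragraph, with $X_k\equiv X$ and $\delta_k=\bar\varepsilon/k$, shows that $X$ is stationary too.

**Remark 1.** No proofs are printed in $^{(1)}$. The customary argument for such methods (see $^{(2-4)}$, which I summarize from memory) has three parts:

- an optimality function, here $D$, vanishes only at stationary points;
- this function is continuous, or at least upper semicontinuous;
- near a nonstationary point, one step length gives a fixed decrease. For $\varepsilon$-active methods this takes separate uniform estimates for the indices inside and outside $R_{\varepsilon_k}(X_k)$.

The simplification lies in (4), which replaces the third part by one inequality for one index. The limit in (5) replaces the first two parts together. We use neither the formula for the directional derivative of $\varphi$, nor the continuity of $D$ or of $\varphi$, nor convex hulls of gradients.

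The individual devices have precedents. A maximizer at a displaced point appears in the proof of the directional derivative formula $^{(5,6)}$. Passage to the limit along vanishing trial steps is familiar from the analysis of Armijo's rule $^{(7)}$; for maximum functions see $^{(8)}$. Balancing two errors by a square root is standard.

**Remark 2.** Interiority is implicit in $^{(1)}$, where the derivatives that define stationarity are asserted to exist only at interior points of $\Omega_1$. It is automatic when $\Omega_1$ is open, because the level set is closed.

It cannot be omitted. Take $\Omega=\{0,1,2,\dots\}$, $X=(x_1,x_2)$, $\bar\varepsilon=1$, $G$ the unit disc, and

$$f(X,0)=\|X\|^2,\qquad f(X,j)=-2+10\tanh\bigl(j(1-x_1-x_2)\bigr)\quad(j\ge1).$$

On $\Omega_1=\{x_1+x_2\ge1\}$ we have $\varphi(X)=\|X\|^2$ and $R_1(X)=\{0\}$. Elsewhere $\varphi\ge8$. The choices $X_k=(1+2^{1-k},0)$, $g_k=(-1,0)$, $\varepsilon_k=1$ obey all the rules of the method with $s_3=2$. Yet at the limit $(1,0)$ the derivative of $\varphi$ in the direction $(-1,1)$ is $-2$.

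**§ 2.** We turn to the constrained problem. Now $\Omega_1\subset E_n$ is convex and compact, $\Omega=\Omega_2\subset E_m$ is compact, $f$ is continuously differentiable in $X$ with $f,f'$ continuous on $\Omega_1\times\Omega_2$, and $\bar\varepsilon>0$ is arbitrary. Set

$$\Psi_{1\varepsilon}(X)=\min_{Z\in\Omega_1}\ \max_{Y\in R_\varepsilon(X)}(f'(X,Y),Z-X),\qquad D_1(X)=\inf_{0\le\varepsilon\le\bar\varepsilon}h(\varepsilon)\Psi_{1\varepsilon}(X).$$

Stationarity on $\Omega_1$ means that $\Psi_{1\varepsilon}(X)=0$ for $\varepsilon=0$, that is,

$$\max_{Y\in R(X)}(f'(X,Y),Z-X)\ge0\qquad\text{for all }Z\in\Omega_1. \tag{6}$$

The method starts anywhere in $\Omega_1$ and uses $\Psi_{1\varepsilon},D_1$ in place of $\Psi_\varepsilon,D$. Its directions are $g_k=Z_k-X_k$ with $Z_k\in\Omega_1$, and it searches the segment $[X_k,Z_k]$. Thus (2) and (3) hold with $D_1$ for $D$.

**Theorem 2.** *Under the assumptions of this section, all limit points of an infinite sequence produced by this method satisfy (6), including those on the boundary of $\Omega_1$.*

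**Proof.** Repeat the proof of Theorem 1 with $K=\Omega_2$. Interiority served only to place the trial point in $\Omega_1$. Here the whole segment $[X_k,X_k+t_kg_k]$ lies in $\Omega_1$ by convexity once $t_k\le1$. So (4) holds and $D_1(X_k)\to0$. Given $Z\in\Omega_1$, inequality (5) holds with $D_1$ for $D$ and $Z-X_k$ for $u$. In the limit it gives (6). ∎

A point at which the method stops satisfies (6) for the same reason as in § 1.

**Remark 3.** Suppose also that $h(\varepsilon)=\varepsilon$ and that $f'$ is Lipschitz in $X$, uniformly in $Y$. By compactness, (4) holds along the full sequence, with $O(t_k)$ for $o(1)$. Hence $\min\{\varepsilon_k,|F_k|\}=O(t_k)$ and $D_1(X_k)=O(t_k)$. Since $\sum t_k^2<\infty$, we get $\sum D_1(X_k)^2<\infty$, and so $\min_{k\le N}|D_1(X_k)|=O(N^{-1/2})$.

**§ 3.** The last statement of $^{(1)}$, Theorem 7, is independent of the convergence theorem and needs a correction. Let $\Omega$ be compact, fix $X$ and $g$, and let $f$ be twice continuously differentiable near $\{X\}\times\Omega$. Denote by $M(Y)$ the closed cone of all limits of $(Y_j-Y)/\rho_j$ with $Y_j\in\Omega$, $\rho_j\downarrow0$. With derivatives taken at $(X,Y)$, put

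$$Q(Y)=\{V\in M(Y)\mid(f_Y,V)=0\},\qquad B_Y(g,V)=(f_{XX}g,g)+2(f_{YX}g,V)+(f_{YY}V,V).$$

Let $d=\max_{Y\in R(X)}(f',g)$, let $S\subset R(X)$ be the set where this maximum is attained, and let

$$q(\alpha)=2\alpha^{-2}\,[\varphi(X+\alpha g)-\varphi(X)-\alpha d].$$

The assertion in $^{(1)}$ is that the condition

$$B_Y(0,V)\le-\mu\|V\|^2\qquad(Y\in R(X),\ V\in Q(Y)), \tag{7}$$

with some $\mu>0$, implies

$$\lim_{\alpha\downarrow0}q(\alpha)=\max_{Y\in S}\ \max_{V\in Q(Y)}B_Y(g,V). \tag{8}$$

This fails for the unit disc $\Omega\subset E_2$ and $f(x,Y)=2y_1+xy_2-\tfrac12\|Y\|^2$ at $x=0$, $g=1$. Here (7) holds with $\mu=1$, and $\varphi(x)=\sqrt{4+x^2}-\tfrac12$, so the left side of (8) is $\tfrac12$. The only maximizer is $Y=(1,0)$, with $Q(Y)=\{(0,v)\}$, so the right side is $\max_v(2v-v^2)=1$.

What is missing is a term for the curvature of $\Omega$, well known from later work $^{(9,10)}$. For completeness we prove (8) in the absence of curvature. The normalization argument is standard in that subject, and no novelty is claimed for it.

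**Theorem 3.** *In the setting of this section, assume (7), and assume that $\Omega$ coincides with $Y+M(Y)$ near each $Y\in R(X)$. Then (8) holds.*

The added assumption holds at interior points, at isolated points, and at every point of a polytope.

**Proof.** For fixed $Y\in R(X)$, Taylor's formula gives

$$f(X+\alpha g,Y+W)-\varphi(X)-\alpha d=\alpha[(f',g)-d]+(f_Y,W)+\tfrac12B_Y(\alpha g,W)+o(\alpha^2+\|W\|^2). \tag{9}$$

If $Y\in S$ and $V\in Q(Y)$, then $Y+\alpha V\in\Omega$ for small $\alpha$, and $W=\alpha V$ gives $\liminf q\ge B_Y(g,V)$. In particular, $q$ is bounded below near $0$.

Choose $\alpha_j\downarrow0$ with $q(\alpha_j)\to\limsup q$, and $Y_j\in R(X+\alpha_jg)$. Passing to a subsequence, assume $Y_j\to Y\in R(X)$. Put $W_j=Y_j-Y$ and $\rho_j=\alpha_j+\|W_j\|$. We may also assume $(\alpha_j,W_j)/\rho_j\to(a,V)$, so that $a+\|V\|=1$ and $V\in M(Y)$. For large $j$ we have $W_j\in M(Y)$, whence $(f_Y,W_j)\le0$ because $Y$ is a maximizer.

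At $(\alpha_j,W_j)$ the left side of (9) equals $\tfrac12\alpha_j^2q(\alpha_j)\ge-C\alpha_j^2$, while the first two terms on the right are nonpositive. Each of these terms is therefore $O(\rho_j^2)$. For the second term this gives $V\in Q(Y)$. Dropping both terms, we obtain

$$(\alpha_j/\rho_j)^2q(\alpha_j)\le B_Y(ag,V)+o(1).$$

If $a=0$, then $\|V\|=1$ and $B_Y(0,V)\ge0$, contrary to (7). So $a>0$ and $\limsup q\le B_Y(g,V/a)$. The first term in (9) is now $O(\alpha_j^2)$, which forces $Y\in S$. Together with the lower bound, this proves (8). The inner maxima there exist by (7). ∎

## REFERENCES

1. V. F. Dem'yanov, On the minimax problem, *Dokl. Akad. Nauk SSSR*, **187**, No. 2, 255 (1969).
2. V. F. Dem'yanov, V. N. Malozemov, *Russian Math. Surveys*, **26**, No. 3, 57 (1971).
3. V. F. Dem'yanov, V. N. Malozemov, *Introduction to Minimax*, Wiley, 1974.
4. E. Polak, *On the Mathematical Foundations of Nondifferentiable Optimization in Engineering Design*, Report UCB/ERL M85/17, Berkeley, 1985.
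5. J. M. Danskin, *The Theory of Max-Min*, Springer, 1967.
6. V. F. Dem'yanov, *Vestn. Leningrad. Univ.*, No. 7, 21 (1966).
7. D. P. Bertsekas, *Nonlinear Programming*, 2nd ed., Athena Scientific, 1999, § 1.2.
8. J.-S. Pang, Y. Peng, arXiv:2507.12413 (2025), § 5.2.
9. A. Shapiro, *Math. Oper. Res.*, **10**, No. 2, 207 (1985).
10. J. F. Bonnans, R. Cominetti, A. Shapiro, *Math. Oper. Res.*, **23**, No. 4, 806 (1998).
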